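\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\var}{\operatorname{var}}

\title{Facet Weighted Statistics for Inference on the Size of the
Identified Set in Interval Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a regression with interval outcomes and $d$ continuous regressors, confidence regions typically approach the identified set at a nonparametric rate. This paper shows that the volume of the set, and other integrals over it, can nevertheless be learned at the parametric rate. Suppose that outcomes are bounded, the regressors have a density bounded above and below on a cube, the conditional means of the endpoints have $s\ge2$ derivatives, the identified set has positive volume, and no inequality binds on the boundary of the support. No lower bound on curvature is imposed. The minimax rate for the volume then has exponent $\min\{1/2,(2s-2)/(2s+d),s/d\}$, and there is an efficient estimator when $s>2+d/2$. I also construct an upper confidence bound for the volume that is valid in finite samples for every distribution with outcomes in a known bounded interval. It weights each moment inequality by the area of the matching facet of a preliminary estimate of the set. Under the conditions above its exponent is $\min\{1/2,(2s-2)/(2s+d),2/d\}$, and no valid bound has a better minimax exponent. For $s>2+d/2$, this robustness is asymptotically free when $d\le3$ and costs a power of $n$ when $d\ge5$.
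\end{abstract}

\section{Introduction}

This paper studies how accurately the size and location of an identified set can be learned from conditional moment inequalities. The model is the interval regression of Manski and Tamer (2002). A latent outcome has conditional mean $a+X_i'b$, where $X_i$ contains $d$ continuous regressors, and only an interval $[W_i^L,W_i^H]$ containing the outcome is observed. The identified set for $\theta=(a,b)$ is
\begin{align*}
\Theta_0(P)=\{\theta\mid E_P(W_i^L|X_i)\le a+X_i'b\le E_P(W_i^H|X_i)\text{ a.s.}\},
\end{align*}
and the objects of interest are the integrals
\begin{align*}
V_w(P)=\int_{\Theta_0(P)}w(\theta)\,d\theta .
\end{align*}
The volume $V_1(P)$ measures how much would remain unknown with unlimited data. If $w$ is a prior density, $V_w(P)$ is the prior probability of the parameter values that cannot be ruled out. Ratios of such integrals give the centroid of the set and the share of it on which a coefficient is positive.

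My starting point is Armstrong (2014), who forms confidence regions for the identified set from variance weighted Kolmogorov--Smirnov statistics. Their coverage requires no smoothness and no conditions on the distribution of $X_i$. With two derivatives and further regularity conditions, they converge at the rate $(\log n/n)^{2/(4+d)}$. Section 6 of that paper observes that the method gains nothing from further derivatives because its instruments are nonnegative, and that methods which do exploit them may lose coverage. This raises two questions. Can the identified set be summarized at the parametric rate? And can a procedure profit from additional smoothness without relying on it for validity?

I answer both questions for the integrals $V_w$. The rate results assume bounded outcomes, a regressor density bounded above and below on a cube, conditional means with Holder smoothness $s\ge2$, an identified set of positive volume, and inequalities that bind only in the interior of the support. Define
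\begin{align}\label{exponents}
\kappa_{\rm est}=\min\left\{\frac12,\frac{2s-2}{2s+d},\frac sd\right\},\qquad
\kappa_{\rm cov}=\min\left\{\frac12,\frac{2s-2}{2s+d},\frac 2d\right\}.
\end{align}
There are three main results.

First, $V_w$ can be estimated at the rate $n^{-\kappa_{\rm est}}$ up to logarithms. For $s>2+d/2$ the estimator is root-$n$ consistent and asymptotically normal. If the conditional covariance matrix of the endpoints is uniformly nonsingular, it also attains the semiparametric efficiency bound. The optimal instrument for the volume is explicit. Where an inequality binds, it is the absolute determinant of the Hessian of the conditional mean divided by the density of the regressors.

Second, for log-concave $w$, including $w=1$, there is an upper confidence bound for $V_w$ whose finite sample coverage requires only a known bound on the outcomes. It uses nonnegative instruments, yet under the conditions above, with $V_w$ positive, it converges at the rate $n^{-\kappa_{\rm cov}}$ up to logarithms. For $s>2+d/2$ and $d\le3$ it has the same limiting distribution as the best bound that relies on smoothness for its coverage. By comparison, if the conditional variance of $W_i^H$ is bounded away from zero, every equally robust confidence region has expected excess volume of order at least $n^{-2/(4+d)}$, however smooth the conditional means are.

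Third, both exponents in (\ref{exponents}) are minimax optimal for the volume. Thus uniform root-$n$ estimation is impossible for $s<2+d/2$, and a robust bound with a uniform root-$n$ rate is impossible for $d\ge5$. The lower bounds hold up to a factor $n^{\epsilon}$ for every $\epsilon>0$. They do not determine logarithmic factors, and they leave open whether the root-$n$ rate is attained exactly when $s=2+d/2$ or, for robust bounds, when $d=4$.

The results require neither a unique binding point nor a nonsingular Hessian at such points. Either condition can fail for individual slopes, but Lemma \ref{expansion_lem} shows that the effect is of second order after integrating over slopes.

This paper builds on work on conditional moment inequalities by Andrews and Shi (2013), Chernozhukov, Lee and Rosen (2013), Armstrong (2014, 2018), Armstrong and Chan (2016) and Chetverikov (2018). Those papers treat individual parameter values, intersection bounds, or the whole set in the Hausdorff metric. Hirano and Porter (2012) show that nondifferentiable functionals such as intersection bounds have no regular estimators. Root-$n$ theory is available for sets of best linear predictors and for convex sets defined by finitely many moments (Beresteanu and Molinari, 2008; Chandrasekhar et al., 2012; Kaido and Santos, 2014), but these are different sets from $\Theta_0(P)$. Luedtke and van der Laan (2016) and Semenova (2023) obtain root-$n$ results for averages over covariates of an extremum of finitely many regression functions. Here the extremum is over a continuum, and the average is over parameters. To my knowledge, the efficiency bound and the exponents (\ref{exponents}) are new.

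Several tools are borrowed. That facet areas are the derivatives of volume goes back to Minkowski (see Schneider, 2014), and their continuous counterpart is the Monge--Amp\`ere measure (see Guti\'errez, 2001). Ji, Lei and Spector (2023) use weak duality to make bounds valid for an arbitrary first stage, and log-concavity plays that role here. The stabilizing effect of averaging over linear perturbations appears in Kalai and Vempala (2005), and related integral estimates for convex functions appear in Carlier, Delalande and M\'erigot (2024). Romano and Wolf (2000) combine finite sample coverage with asymptotic efficiency for a mean. The lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019).

Section \ref{setup_sec} defines the procedures. Section \ref{cov_sec} establishes coverage, and Section \ref{rate_sec} gives rates and efficiency. Section \ref{app_sec} contains applications, Section \ref{lower_sec} contains the lower bounds, and Section \ref{concl_sec} concludes. All proofs are in the appendix. Throughout, $\|\cdot\|$ is the Euclidean norm, $\vol$ is Lebesgue measure, $D^2$ denotes a Hessian, and $z_q=\Phi^{-1}(q)$ is a standard normal quantile. I take $n\ge3$ and $0<\alpha\le1/2$.

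\section{Setup and Informal Description of Results}\label{setup_sec}

The observations $(X_i,W_i^L,W_i^H)$, $i=1,\ldots,n$, are iid with distribution $P$. Let $\PP$ be the class of all distributions with $X_i\in\X=[0,1]^d$ and $-1\le W_i^L\le W_i^H\le1$. Write $u(x)=E_P(W_i^H|X_i=x)$ and $l(x)=E_P(W_i^L|X_i=x)$, with residuals $e_i^H=W_i^H-u(X_i)$ and $e_i^L=W_i^L-l(X_i)$. The following condition on the integrand is maintained throughout.

\begin{assumption}\label{w_assump}
The function $w(a,b)$ is bounded, measurable, and Lipschitz in $a$ uniformly in $b$. For almost every $b$, it is continuous at $(a,b)$ for all $a$.
\end{assumption}

Let $\|w\|_*$ be the sum of $\sup|w|$ and the Lipschitz constant.

The procedures use versions of the identified set built from other inputs. For a triple $T=(S,u_1,l_1)$, where $S\subseteq\X$ is compact and nonempty and $u_1,l_1$ are continuous on $S$, define
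\begin{align*}
U_T(b)=\min_{x\in S}\{u_1(x)-x'b\},\qquad
L_T(b)=\max_{x\in S}\{l_1(x)-x'b\},\qquad G_T=U_T-L_T .
\end{align*}
The corresponding set is $\Theta_T=\{(a,b)\mid L_T(b)\le a\le U_T(b)\}$. Its slopes form the set $B_T=\{G_T\ge0\}$, and I write $V_w(T)=\int_{\Theta_T}w$. The functions $U_T$, $-L_T$ and $G_T$ are concave. Since they are differentiable almost everywhere, the minimizer $x_T^H(b)$ and the maximizer $x_T^L(b)$ are unique for almost every $b$. When $B_T$ is bounded, define signed measures on $S$ by
\begin{align*}
\mu_T^H(A)&=\int_{B_T}w(U_T(b),b)\,I(x_T^H(b)\in A)\,db,\\
\mu_T^L(A)&=\int_{B_T}w(L_T(b),b)\,I(x_T^L(b)\in A)\,db .
\end{align*}
For finite $S$ the set $\Theta_T$ is a polyhedron. In that case $\mu_T^H(\{x\})$ is the $w$-weighted area, measured in the slope coordinates, of the facet on which the upper inequality at $x$ binds.

Fix an integer $\bar s\ge2$, the largest smoothness to be exploited. A \emph{fit at scale $r$} divides $\X$ into disjoint cubes of side $r$ and runs a least squares regression on polynomials of degree at most $\bar s$ in each cube. The fit is zero in any cube where the design is singular.

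\paragraph{Preliminary estimates.}
The first $n_1=\lfloor n/\log n\rfloor$ observations are used to form estimates $\hat u$ and $\hat l$. Any twice continuously differentiable estimates satisfying Lemma \ref{ls_lem}(i) will do. The following rule, in the style of Lepskii (1991), is chosen because it is easy to analyze. For each integer $k\ge0$ with $2^{kd}\le n/(\log n)^3$, let $u^{(k)}$ be the fit of $W_i^H$ at scale $2^{-k}$, and let $\tau_k=(2^{kd}/n)^{1/2}(\log n)^2$. Say that a function $v$ agrees with $u^{(k)}$ if, inside each cube, the partial derivatives of $v-u^{(k)}$ of order $j$ are bounded by $2^{kj}\tau_k$ for $j=0,1,2$. Find the smallest $k$ for which some polynomial with rational coefficients agrees with $u^{(k')}$ for all $k'\ge k$ in the range. Let $\hat u$ be the first such polynomial in a fixed enumeration, or zero if there is no such $k$. Define $\hat l$ in the same way.

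The other $n_2=n-n_1$ observations form the main sample. They are grouped into cubes $Q$ of side $r_n=1/\lceil(n/(\log n)^2)^{1/d}\rceil$.

\paragraph{The estimator.}
Let $\hat T=(\X,\hat u,\hat l)$, and let $\tilde u,\tilde l$ be the main sample fits at scale $r_n$. The estimator is
\begin{align*}
\hat V_w=V_w(\hat T)+\int(\tilde u-\hat u)\,d\mu_{\hat T}^H-\int(\tilde l-\hat l)\,d\mu_{\hat T}^L .
\end{align*}

\paragraph{The confidence bound.}
Pair the main sample observations within each cube in order of their indices, and drop any observation left over. Let $N_Q$ be the number retained in $Q$, and let $\bar X_Q,\bar W_Q^H,\bar W_Q^L$ be their means. Cubes with $N_Q=0$ are ignored. Define the triple $\bar T=(\{\bar X_Q\},\hat u,\hat l)$ and its facet areas $A_Q^H=\mu_{\bar T}^H(\{\bar X_Q\})$ and $A_Q^L=\mu_{\bar T}^L(\{\bar X_Q\})$. The facet weighted statistic and the upper confidence bound are
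\begin{align*}
\hat F&=\sum_Q\left\{A_Q^H[\bar W_Q^H-\hat u(\bar X_Q)]-A_Q^L[\bar W_Q^L-\hat l(\bar X_Q)]\right\},\\
\bar V_w&=V_w(\bar T)\exp\left\{(\hat F+\hat c_n)/V_w(\bar T)\right\},
\end{align*}
where $\hat c_n$ is the critical value in Section \ref{cov_sec}. Set $\bar V_w=\infty$ if no observation is retained, if $\Theta_{\bar T}$ is unbounded, or if $V_w(\bar T)=0$.

\subsection{Intuition for the Results}

Given a slope $b$, the largest admissible intercept is $\min_x\{u(x)-x'b\}$. Typically this depends on $u$ near a single point, which explains the nonparametric rates for the boundary of the set. The volume integrates this quantity over $b$. At an interior minimizer $b=\nabla u(x)$, so as $b$ varies the minimizer sweeps out a set of positive measure, with Jacobian $\det D^2u(x)$. To first order, the volume therefore responds to a weighted average of $u$, and such an average can be estimated at the root-$n$ rate.

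The middle term in (\ref{exponents}) is the cost of not knowing where the minimizers are. It is the square of the error in estimating $\nabla u$. A minimizer is hard to locate where $u$ is nearly flat, but few slopes are tangent to such a region, so no curvature condition is needed.

Using the wrong value of $x$ can only overstate the largest intercept. This is why a poor preliminary estimate does not threaten the coverage of an upper bound. A robust procedure must, however, use values of $x$ that the data show to be in the support. Sample points are about $n^{-1/d}$ apart, and missing an interior minimizer by that distance costs $n^{-2/d}$. This gives the last term of $\kappa_{\rm cov}$.

\section{Coverage}\label{cov_sec}

Coverage requires one further condition, which concerns only the integrand.

\begin{assumption}\label{logconcave_assump}
The function $w$ is nonnegative and log-concave.
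\end{assumption}

Assumptions \ref{w_assump} and \ref{logconcave_assump} hold for $w=1$, for normal densities, and for either of these multiplied by the indicator that $b$ lies in a convex set.

For a retained observation in cube $Q$, let $Z_i=(A_Q^HW_i^H-A_Q^LW_i^L)/N_Q$. Let $\hat v$ be the sum of $(Z_i-Z_j)^2$ over the pairs. With $\hat m=\max_Q(A_Q^H+A_Q^L)/N_Q$ and $\delta_n=\alpha/(3\log n)$, the critical value is
\begin{align*}
\hat c_n=z_{1-\alpha+2\delta_n}\left\{\hat v+\hat m^2(2n/\delta_n)^{1/2}\right\}^{1/2}+2\hat m\delta_n^{-3/2}.
\end{align*}
This is a normal quantile times a standard error, with finite sample corrections that are negligible under the conditions of the next section.

\begin{theorem}\label{coverage_thm}
Under Assumption \ref{logconcave_assump}, $P(V_w(P)\le\bar V_w)\ge1-\alpha$ for every $P\in\PP$ and every $n\ge3$. The same holds for any other continuous preliminary estimates computed from the first $n_1$ observations.
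\end{theorem}

In this theorem the conditional means may be discontinuous, and the regressors may have any distribution on $\X$.

\section{Rates of Convergence and Efficiency}\label{rate_sec}

Fix $s\in[2,\bar s]$ and $\eta>0$. Let $\PP_s$ be the set of $P\in\PP$ that satisfy the next two assumptions.

\begin{assumption}\label{smooth_assump}
(i) $X_i$ has a density $f$ with $\eta\le f\le1/\eta$ on $\X$. (ii) The partial derivatives of $u$ and $l$ up to order $\lfloor s\rfloor$ are continuous and bounded by $1/\eta$. If $s$ is not an integer, those of order $\lfloor s\rfloor$ are Holder continuous with exponent $s-\lfloor s\rfloor$ and constant $1/\eta$.
\end{assumption}

\begin{assumption}\label{interior_assump}
(i) $V_1(P)\ge\eta$. (ii) For all $(a,b)\in\Theta_0(P)$ and all $x$ on the boundary of $\X$, $l(x)+\eta\le a+x'b\le u(x)-\eta$.
\end{assumption}

Neither the density nor the conditional variances need be continuous. Assumption \ref{interior_assump}(ii) is the condition that Armstrong (2014) combines with two derivatives (Assumption 5.2(ii) in the arXiv version). It is a substantive restriction. For example, it fails if $u$ and $l$ are parallel affine functions, since the identified set is then determined by the corners of $\X$.

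\subsection{Rates of Convergence}

Let $h_n=((\log n)^4/n)^{1/(2s+d)}$, and define
\begin{align*}
\rho_n=n^{-1/2}+h_n^{2s-2}+r_n^s,\qquad \bar\rho_n=n^{-1/2}+h_n^{2s-2}+r_n^2 .
\end{align*}
Up to powers of $\log n$, these are $n^{-\kappa_{\rm est}}$ and $n^{-\kappa_{\rm cov}}$.

\begin{theorem}\label{rate_thm}
(i) There are events $\mathcal E_n$ and a constant $C$, neither depending on $w$, such that $\inf_{P\in\PP_s}P(\mathcal E_n)\to1$ and, for large $n$,
\begin{align*}
\sup_{P\in\PP_s}E_P\left[(\hat V_w-V_w(P))^2I(\mathcal E_n)\right]\le C\|w\|_*^2\rho_n^2 .
\end{align*}
(ii) Under Assumption \ref{logconcave_assump}, $\bar V_w-V_w(P)=O_P(\bar\rho_n)$ uniformly over $P\in\PP_s$ with $V_w(P)\ge\eta$.
\end{theorem}

Neither procedure uses $s$ or $\eta$, so both adapt over $2\le s\le\bar s$. At $s=2$ both exponents equal $2/(4+d)$. For $s>2$, $\kappa_{\rm cov}$ exceeds $2/(4+d)$, and $\kappa_{\rm est}$ exceeds the exponent $s/(2s+d)$ for estimating $u$ itself (Stone, 1982). The term $s/d$ in $\kappa_{\rm est}$ matters only when $d>16$.

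\subsection{Asymptotic Normality and Efficiency}

For $P\in\PP_s$, let $\Gamma^H$ be the set of $x\in\X$ such that $u(x)=a+x'b$ for some $(a,b)\in\Theta_0(P)$. This parameter must be the tangent plane $\theta^H(x)=(u(x)-x'\nabla u(x),\nabla u(x))$. Define the instrument
\begin{align*}
g^H(x)=\frac{w(\theta^H(x))\,|\det D^2u(x)|}{f(x)}\,I(x\in\Gamma^H),
\end{align*}
and define $g^L$ in the same way from $l$. Let
\begin{align*}
\psi_{w,i}=g^H(X_i)e_i^H-g^L(X_i)e_i^L,\qquad\sigma_w^2=E_P\psi_{w,i}^2 .
\end{align*}

\begin{theorem}\label{normal_thm}
Fix $P\in\PP_s$ with $s>2+d/2$.

(i) $\sqrt n(\hat V_w-V_w(P))=n^{-1/2}\sum_{i=1}^n\psi_{w,i}+o_P(1)\stackrel{d}{\to}N(0,\sigma_w^2)$.

(ii) If also $d\le3$, Assumption \ref{logconcave_assump} holds and $V_w(P)>0$, then
\begin{align*}
\sqrt n(\bar V_w-V_w(P))\stackrel{d}{\to}N(z_{1-\alpha}\sigma_w,\sigma_w^2).
\end{align*}
\end{theorem}

These limits cannot be improved even by a researcher who is willing to assume smoothness. Call the set of distributions in $\PP$ that satisfy Assumption \ref{smooth_assump} for some $\eta>0$ the \emph{smooth model}.

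\begin{theorem}\label{efficiency_thm}
Fix $P\in\PP_s$ with $\sigma_w>0$, and suppose that the eigenvalues of the conditional covariance matrix of $(W_i^H,W_i^L)$ given $X_i$ are bounded away from zero. Then $\psi_{w,i}$ is the efficient influence function for $V_w$ at $P$ in the smooth model, relative to the submodels that shift $u$ and $l$ by polynomials. Moreover, any upper confidence bound $V_n^*$ with coverage at least $1-\alpha$ throughout the smooth model satisfies
\begin{align*}
\limsup_{n\to\infty}P\left(\sqrt n(V_n^*-V_w(P))<t\right)\le\Phi(t/\sigma_w-z_{1-\alpha})\quad\text{for all }t>0 .
\end{align*}
\end{theorem}

The submodels are constructed in the proof. Under the conditions of Theorem \ref{normal_thm}(ii), $\bar V_w$ attains this bound for every $t>0$, although its coverage holds on all of $\PP$.

\section{Applications}\label{app_sec}

Consider first an average $\bar k(P)=V_{kw}(P)/V_w(P)$ of a function $k(\theta)$ over the identified set. With $w=1$ and $k$ a coordinate of $\theta$, this is a coordinate of the centroid. The set is bounded uniformly over $\PP_s$, so $k$ may be truncated without changing the average. With $k(\theta)=I(b_1>0)$, the average is the share of the set on which the first slope is positive. With $w$ a prior and $k$ a payoff, it is the expected payoff after conditioning the prior on the identified set.

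Second, the set itself can be estimated at the rate $\rho_n$ in a metric that averages errors along the boundary. For a convex body $A\subset\mathbb R^{d+1}$, let $\varphi_A(t)=\int_Ae^{it'\theta}d\theta$. Let $d_0(A,A')$ be the distance between $\varphi_A$ and $\varphi_{A'}$ in $L^2(e^{-\|t\|^2}dt)$. Estimate $\varphi_{\Theta_0(P)}(t)$ by $\hat\varphi(t)=\hat V_{\cos(t'\cdot)}+i\hat V_{\sin(t'\cdot)}$. Among convex polytopes with rational vertices, let $\tilde\Theta_n$ be one whose transform minimizes the distance to $\hat\varphi$ to within $1/n$.

\begin{theorem}\label{app_thm}
(i) Fix $P\in\PP_s$ with $s>2+d/2$. If $w$ and $kw$ satisfy Assumption \ref{w_assump} and $V_w(P)>0$, then
\begin{align*}
\sqrt n\left(\hat V_{kw}/\hat V_w-\bar k(P)\right)\stackrel{d}{\to}N\left(0,\sigma^2_{(k-\bar k(P))w}/V_w(P)^2\right).
\end{align*}
(ii) Uniformly over $\PP_s$, $d_0(\tilde\Theta_n,\Theta_0(P))=O_P(\rho_n)$. This rate is $n^{-1/2}$ when $s>2+d/2$.
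\end{theorem}

\section{Rates of Convergence for Other Procedures}\label{lower_sec}

\subsection{Confidence Regions}

An upper bound for $V_1(P)$ can also be obtained by measuring a region that covers the identified set. The next theorem limits what this approach can achieve. It applies even to regions that cover the set only one point at a time.

\begin{theorem}\label{region_thm}
Let $\mathcal C_n$ be a jointly measurable confidence region with $P'(\theta\in\mathcal C_n)\ge1-\alpha$ for all $P'\in\PP$ and $\theta\in\Theta_0(P')$. For every $P\in\PP_s$ with $\var_P(W_i^H|X_i)$ bounded away from zero, there is a $c>0$ such that, for large $n$,
\begin{align*}
E_P\vol(\mathcal C_n\setminus\Theta_0(P))\ge c\,n^{-2/(4+d)} .
\end{align*}
\end{theorem}

For $s>2$, the bound $\bar V_1$ is therefore more accurate by a power of $n$. One can certify how large the set is more precisely than one can certify which points lie outside it.

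\subsection{Arbitrary Estimators and Confidence Bounds}

\begin{theorem}\label{lower_thm}
Let $s\ge2$, and let $\eta$ be sufficiently small given $d$ and $s$. Fix $\epsilon>0$.

(i) Every sequence of estimators $V_n^*$ satisfies
\begin{align*}
\liminf_{n\to\infty}\sup_{P\in\PP_s}P\left(|V_n^*-V_1(P)|\ge n^{-\kappa_{\rm est}-\epsilon}\right)\ge1/2 .
\end{align*}
(ii) Every sequence of bounds $V_n^*$ with $\liminf_n\inf_{P\in\PP}P(V_1(P)\le V_n^*)\ge1-\alpha$ satisfies
\begin{align*}
\liminf_{n\to\infty}\sup_{P\in\PP_s}P\left(V_n^*-V_1(P)\ge n^{-\kappa_{\rm cov}-\epsilon}\right)\ge1-\alpha .
\end{align*}
\end{theorem}

The middle term of each exponent comes from conditional means that are nearly flat in one direction, where small dips may or may not be deep enough to bind. The term $2/d$ comes from undetectable holes in the support of $X_i$. Part (ii) requires only unconditional coverage, so this term is not an artifact of conditioning on the regressors.

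\section{Conclusion}\label{concl_sec}

When the inequalities in an interval regression bind in the interior of the support and the other conditions of Section \ref{rate_sec} hold, integrals over the identified set are easier to learn than its boundary. Beyond $2+d/2$ derivatives they can be estimated efficiently at the root-$n$ rate. With at most three regressors, an efficient upper confidence bound for the volume can also be made valid without any smoothness. With five or more, such validity necessarily lowers the minimax rate.

I have not treated inequalities that bind on the boundary of the support, nonlinear or quantile models, or the exact subpolynomial factors in the rates. The accuracy results are asymptotic, and no simulations are reported.

\appendix
\section{Appendix}

Section \ref{geom_sec} contains the deterministic results, Section \ref{ls_sec} treats the estimated weights, Section \ref{mix_sec} gives the lemma used for lower bounds, and Section \ref{proofs_sec} proves the theorems. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $d,s,\bar s,\eta$. Arguments for the upper inequality apply to the lower one after changing signs. For $P\in\PP_s$, we have $\Theta_0(P)=\Theta_{T_0}$ with $T_0=(\X,u,l)$, and I omit the subscript $T_0$.

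\subsection{Expansion of the Integral}\label{geom_sec}

The first lemma places no smoothness or curvature condition on $u_1$ and $l_1$, and it allows $S$ to be finite.

\begin{lemma}\label{expansion_lem}
Let $T=(S,u_1,l_1)$ and $T'=(S,u_1+\delta^H,l_1+\delta^L)$, where $\delta^H,\delta^L$ are bounded by $\varepsilon$ and Lipschitz with constant $\varepsilon$. Suppose that $B_T,B_{T'}\subseteq[-M,M]^d$ and $\max G_T\ge1/M$. Then, for a constant $C$ depending only on $d$ and $M$,
\begin{align*}
\left|V_w(T')-V_w(T)-\int\delta^Hd\mu_T^H+\int\delta^Ld\mu_T^L\right|\le C\|w\|_*\varepsilon^2 .
\end{align*}
\end{lemma}

\begin{proof}
Let $\phi=-U_T$, which is convex with subgradients in $[0,1]^d$. Write $x_b=x_T^H(b)$, and let $\zeta_b(x)=u_1(x)-x'b-U_T(b)\ge0$ be the slack at $x$. For all $v\in\mathbb R^d$ and $x\in S$, we have $u_1(x)\ge x'(b+v)-\phi(b+v)$. Hence
\begin{align*}
v'(x-x_b)-\zeta_b(x)\le\phi(b+v)-\phi(b)-v'x_b .
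\end{align*}
The right side is nonnegative and convex in $v$. Let $t=\varepsilon\sqrt d$, and let $\iota_j$ be the $j$th unit vector. The ball $\|v\|\le\varepsilon$ lies in the convex hull of the points $\pm t\iota_j$, so on this ball the right side is at most the sum of its values at those points. Maximizing over the ball gives
\begin{align}\label{slack_eq}
\varepsilon\|x-x_b\|-\zeta_b(x)\le\Delta_\varepsilon(b)\equiv\sum_{j=1}^d\left[\phi(b+t\iota_j)+\phi(b-t\iota_j)-2\phi(b)\right].
\end{align}
The integral of the $j$th term over $b_j\in\mathbb R$ is $t^2$ times the total increase of $\partial\phi/\partial b_j$ along that line, which is at most one. Therefore
\begin{align}\label{delta_eq}
\int_{[-M,M]^d}\Delta_\varepsilon(b)\,db\le d^2(2M)^{d-1}\varepsilon^2 .
\end{align}
Since $U_{T'}(b)-U_T(b)=\min_x\{\zeta_b(x)+\delta^H(x)\}$, the Lipschitz condition and (\ref{slack_eq}) imply
\begin{align}\label{regret_eq}
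-\Delta_\varepsilon(b)\le U_{T'}(b)-U_T(b)-\delta^H(x_b)\le0 .
\end{align}

Now write the expression in the lemma as an integral over $b\in[-M,M]^d$. Slopes with $G_T<-2\varepsilon$ contribute nothing. Where $G_T>2\varepsilon$, the integral of $w$ over intercepts changes by
\begin{align*}
w(U_T,b)(U_{T'}-U_T)-w(L_T,b)(L_{T'}-L_T)+O(\|w\|_*\varepsilon^2).
\end{align*}
By (\ref{delta_eq}), (\ref{regret_eq}) and their counterparts for $L_T$, these slopes contribute $O(\|w\|_*\varepsilon^2)$ in total.

On the remaining band $|G_T|\le2\varepsilon$, every term is $O(\|w\|_*\varepsilon)$, so it suffices to show that the band has volume $O(\varepsilon)$. This is immediate if $5M\varepsilon\ge1$. Otherwise, shrink the convex set $\{G_T\ge-2\varepsilon\}\cap[-M,M]^d$ by the factor $1-5M\varepsilon$ toward a maximizer of $G_T$. By concavity, $G_T\ge3\varepsilon$ on the image. The band thus has volume at most $(2M)^d[1-(1-5M\varepsilon)^d]=O(\varepsilon)$.
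\end{proof}

\begin{lemma}\label{geometry_lem}
There is a $c_0>0$ with the following property. Let $P\in\PP_s$ and $T=(S,u_1,l_1)$, where $u_1,l_1$ are defined on $\X$, are within $c_0$ of $u,l$ in the supremum norm, and have continuous second derivatives bounded by $C_1$. Suppose that every point of $\X$ is within distance $r\le c_0$ of $S$. Then, with $C$ also depending on $C_1$:

(i) $B_T\subseteq[-8,8]^d$ and $\max G_T\ge c_0$. For $b\in B_T$, every minimizer of $u_1(x)-x'b$ over $S$ or over $\X$ is at distance at least $2c_0$ from the boundary of $\X$.

(ii) $\vol(\Theta_T\setminus\Theta_{(\X,u_1,l_1)})\le Cr^2$.

(iii) If $x$ is a minimizer over $S$ for $b\in B_T$, then $\|b-\nabla u_1(x)\|\le Cr$.

(iv) If $S=\X$, then $\mu_T^H$ has the density
$w(u_1(x)-x'\nabla u_1(x),\nabla u_1(x))\,|\det D^2u_1(x)|$
on the set $\Gamma_T^H$ of minimizers for slopes in $B_T$, and zero elsewhere. In particular, $\mu^H$ has density $g^Hf$.
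\end{lemma}

\begin{proof}
(i) Let $\varepsilon\le1/4$ bound both $r$ and the distances of $u_1,l_1$ from $u,l$. The set $S$ has a point near every corner of $\X$, so the maximum and minimum of $x'b$ over $S$ differ by at least $\sum_j|b_j|/2$. Thus $G_T(b)\le4-\sum_j|b_j|/2$, which bounds $B_T$. On $[-8,8]^d$, the functions $U_T-U$ and $L_T-L$ are $O(\varepsilon)$. Also $\max G\ge\eta16^{-d}$, since $V_1(P)\ge\eta$. This bounds $\max G_T$ from below for small $\varepsilon$.

If $b\in B_T$, then $G(b)\ge-C\varepsilon$. Moving $b$ a distance $O(\varepsilon)$ toward a maximizer of $G$ gives $b_0$ with $G(b_0)\ge0$, so that $(U(b_0),b_0)\in\Theta_0(P)$. The slack $u(x)-x'b_0-U(b_0)$ is $O(\varepsilon)$ at any minimizer in the statement. It is Lipschitz in $x$ and at least $\eta$ on the boundary. For small $\varepsilon$, the minimizer is therefore a fixed distance from the boundary. Taking $c_0$ small gives (i).

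(ii) For $b\in B_T$, the gradient of $u_1(x)-x'b$ vanishes at a minimizer over $\X$, and $S$ has a point within $r$ of this minimizer. The minima over $S$ and $\X$ therefore differ by at most $Cr^2$. Apply the same argument to $l_1$ and integrate over $B_T$.

(iii) Let $v=b-\nabla u_1(x)$. If $r=0$, then $v=0$ by (i). Otherwise, if $v\ne0$, choose $y\in S$ within $r$ of $x+2rv/\|v\|$, a point of $\X$ by (i). Then $v'(y-x)\ge r\|v\|$. Minimality of $x$ and Taylor's theorem give $v'(y-x)\le Cr^2$.

(iv) By (i), $\nabla u_1$ maps $\Gamma_T^H$ onto $B_T$, and the preimages of $b$ in $\Gamma_T^H$ are exactly the minimizers for $b$. Almost every $b$ has only one. The claim is then the area formula for the Lipschitz map $\nabla u_1$.
\end{proof}

\subsection{Least Squares Fits and Estimated Weights}\label{ls_sec}

For a cube $Q$, let $p_Q$ be the vector of monomials of degree at most $\bar s$, in coordinates that map $Q$ to the unit cube. For the main sample cubes, define $\hat J_Q=(n_2r_n^d)^{-1}\sum_{X_i\in Q}p_Q(X_i)p_Q(X_i)'$.

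\begin{lemma}\label{ls_lem}
There are events $\mathcal E_n$, determined by the first $n_1$ observations and the main sample regressors, with $\inf_{P\in\PP_s}P(\mathcal E_n)\to1$, on which:

(i) the partial derivatives of $\hat u-u$ and $\hat l-l$ of order $j=0,1,2$ are bounded by $Ch_n^{s-j}$;

(ii) $\max_Q\|\hat J_Q-r_n^{-d}\int_Qp_Qp_Q'f\|\le C(\log n)^{-1/2}$ and $\max_Q\|\hat J_Q^{-1}\|\le C$.
\end{lemma}

\begin{proof}
Across both samples and all scales there are $O(n)$ cubes, each with expected count at least $c(\log n)^2$. Bernstein's inequality and a union bound give the first part of (ii), and its analogue for every preliminary fit. The eigenvalues of the population matrices are bounded below because $f\ge\eta$, which gives the second part.

Compare $u^{(k)}$ with a Taylor polynomial of $u$ on each cube. By the bound on the inverse matrices, Hoeffding's inequality conditional on the regressors, and a union bound, their rescaled coefficients differ by at most $C[2^{-ks}+(2^{kd}\log n/n_1)^{1/2}]$. This holds for all cubes and scales with probability tending to one uniformly. The derivatives of $u^{(k)}-u$ of order $j\le2$ are then bounded by $C2^{kj}(2^{-ks}+\tau_k/\log n)$.

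Let $k^*$ be the smallest $k$ with $C2^{-ks}\le\tau_k/4$. Then $2^{-k^*}$ has order $h_n$ and $\tau_{k^*}$ has order $h_n^s$. For large $n$, $u$ agrees with $u^{(k)}$ for all $k\ge k^*$ with half the permitted error. Polynomials with rational coefficients are dense in $C^2(\X)$, so one of them also agrees with all these fits. Hence $\hat u$ and $u$ both agree with $u^{(k^*)}$, which gives (i).
\end{proof}

For large $n$, Lemma \ref{geometry_lem} applies to $\hat T$ and $\bar T$ on $\mathcal E_n$. Both $\hat V_w$ and $\hat F$ are affine in the main sample outcomes. In either case, write the coefficients on $W_i^H$ and $W_i^L$ as $\hat g_i^H/n_2$ and $-\hat g_i^L/n_2$. For the estimator, let $\hat\nu$ be the density of $\mu_{\hat T}^H$. Then
\begin{align}\label{weight_eq}
\hat g_i^H=p_Q(X_i)'\hat J_Q^{-1}r_n^{-d}\int_Qp_Q\hat\nu\quad\text{for }X_i\in Q .
\end{align}
For the confidence bound, let $\hat\nu=A_Q^H/r_n^d$ on $Q$. Then $\hat g_i^H=\hat\nu(X_i)\,n_2r_n^d/N_Q$ for retained observations.

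\begin{lemma}\label{weight_lem}
For both procedures, $\max_i|\hat g_i^H|\le C\|w\|_*$ on $\mathcal E_n$ for large $n$. For fixed $P\in\PP_s$ with $s>2$, $n_2^{-1}\sum_i(\hat g_i^H-g^H(X_i))^2\to0$ in probability. The same holds for $\hat g_i^L$.
\end{lemma}

\begin{proof}
Parts (iii) and (iv) of Lemma \ref{geometry_lem} give $|\hat\nu|\le C\|w\|_*$. Lemma \ref{ls_lem}(ii) implies that, uniformly in $Q$,
\begin{align}\label{cell_eq}
\frac{N_Q}{n_2r_n^d}=r_n^{-d}\int_Qf+o(1),\qquad\bar X_Q=E_P(X_i|X_i\in Q)+o(r_n).
\end{align}
The bound on the weights follows. For the second claim, I first show that $\hat\nu\to\nu\equiv g^Hf$ in $L^1$ along any sequence of samples in $\mathcal E_n$. Along such a sequence, $\hat u\to u$ and $\hat l\to l$ in $C^2$.

Take $w=1$. The total mass of $\hat\nu$ is the volume of the estimated slope set. This tends to $\vol(B)=\int\nu$, because $\{G=0\}$ is a null set. Since $|\hat\nu-\nu|=2(\hat\nu-\nu)_+-(\hat\nu-\nu)$ and the functions are bounded, it suffices to show that $\limsup\hat\nu(x)\le\nu(x)$ almost everywhere.

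Suppose that $\hat\nu(x)>0$ along a subsequence. The associated slopes converge to $\nabla u(x)$ by Lemma \ref{geometry_lem}(iii). Passing to the limit shows that this slope is in $B$ and that $x$ is a minimizer for it. Thus $x\in\Gamma^H$, and $H=D^2u(x)$ is positive semidefinite. For the estimator, $\hat\nu(x)\to\det H$ along the subsequence, as required.

For the confidence bound, let $x$ also be a Lebesgue point of $f$, and let $Q$ be its cube. By (\ref{cell_eq}), $(\bar X_{Q+r_nz}-\bar X_Q)/r_n\to z$ for each $z\in\mathbb Z^d$. Write the slopes on the facet of $\bar X_Q$ as $\nabla\hat u(\bar X_Q)+r_n\beta$. These $\beta$ form a uniformly bounded set of volume $\hat\nu(x)$. Comparing $\bar X_Q$ with $\bar X_{Q+r_nz}$ shows that any $\beta$ belonging to infinitely many of these sets satisfies
\begin{align*}
\beta'z\le z'Hz/2\quad\text{for all }z\in\mathbb Z^d .
\end{align*}
If $H$ is nonsingular, this says that $H^{-1}\beta$ lies in the Voronoi cell of the origin in $\mathbb Z^d$ for the norm $(y'Hy)^{1/2}$. That cell has volume one, so the displayed set has volume $\det H$. If $H$ is singular, replacing it by $H+\varepsilon I$ and letting $\varepsilon\to0$ shows that the volume is zero. Fatou's lemma now gives $\limsup\hat\nu(x)\le\det H$.

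For general $w$, the function $\hat\nu(x)$ is multiplied by a value, or an average of values, of $w$ at points tending to $\theta^H(x)$. By Assumption \ref{w_assump} and Lemma \ref{geometry_lem}(iv), $w$ is continuous at $\theta^H(x)$ for almost every $x\in\Gamma^H$ with $\det D^2u(x)\ne0$. Convergence in $L^1$ follows by dominated convergence.

Finally, let $\bar g$ equal the average of $g^H$ on each cube, so that $\int|\bar g-g^H|\to0$. Formula (\ref{weight_eq}) and Lemma \ref{ls_lem}(ii) for the estimator, and (\ref{cell_eq}) for the confidence bound, give
\begin{align*}
|\hat g_i^H-\bar g(X_i)|\le Cr_n^{-d}\int_Q|\hat\nu-\bar gf|+o(1)
\end{align*}
uniformly over cubes $Q$ and the observations used in $Q$. Each cube holds at most $Cn_2r_n^d$ observations, and only $o(n)$ are dropped. Hence the sample mean of $|\hat g_i^H-\bar g(X_i)|$ tends to zero on $\mathcal E_n$. By Markov's inequality, the sample mean of $|\bar g(X_i)-g^H(X_i)|$ tends to zero in probability. All terms are bounded, so the claim follows.
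\end{proof}

\subsection{Indistinguishable Mixtures}\label{mix_sec}

\begin{lemma}\label{mixture_lem}
Let $\pi_0$ be uniform on $[-1/8,1/8]$, and fix an integer $K\ge1$.

(i) There is a distribution $\pi_1$ on $[-1/8,1/8]\cup\{1\}$ that has an atom at $1$, has the same first $K$ moments as $\pi_0$, and gives a different mean to $(1-\xi/2)^{-1}$.

(ii) Let $E_1,\ldots,E_N$ be disjoint events with equal probability under $P_0$. Let $\phi_j$ vanish off $E_j$, have mean zero, and satisfy $|\phi_j|\le\beta\le1$. Let $P_\xi$ have density $1+\sum_j\xi_j\phi_j$ relative to $P_0$. Form two mixtures of $P_\xi^n$ by drawing the $\xi_j$ independently from $\pi_0$ or from $\pi_1$. If $\lambda=n\beta^2/N\le1$, their squared Hellinger distance is at most $CN\lambda^{K+1}$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
(i) Let $R$ be the polynomial of degree at most $K$ such that $\int Rp\,d\pi_0=p(1)$ for every polynomial $p$ of degree at most $K$. For small $\vartheta>0$, let $\pi_1$ be $(1-\vartheta R)\pi_0$ plus an atom of mass $\vartheta$ at $1$. This is a probability distribution with the required moments.

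Let $q(\xi)=(1-\xi/2)^{-1}$, and let $q_K$ be its $L^2(\pi_0)$ projection on polynomials of degree at most $K$. The two means of $q$ differ by $\vartheta[q(1)-q_K(1)]$. By orthogonality, $q-q_K$ has at least $K+1$ zeros in $(-1/8,1/8)$. Since $(1-\xi/2)(q-q_K)$ is a nonzero polynomial of degree at most $K+1$, it cannot also vanish at $1$.

(ii) The allocation of observations to the events $E_j$ has a distribution that does not depend on $\xi$. Given the allocation, the groups are independent under each mixture. It therefore suffices to sum the expected squared Hellinger distances for the groups.

Suppose that the observations $y_1,\ldots,y_m$ fall in $E_j$. Relative to $P_0(\cdot|E_j)^m$, their densities are $p_a=\int\prod_i(1+\xi\phi_j(y_i))\,d\pi_a(\xi)$ for $a=0,1$. Jensen's inequality, the zero mean of $\pi_0$, and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give $p_0\ge e^{-m\beta^2}$. Products of the $\phi_j(y_i)$ over different sets of indices are orthogonal. Hence
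\begin{align*}
\int(\sqrt{p_1}-\sqrt{p_0})^2\le\int\frac{(p_1-p_0)^2}{p_0}\le4e^{m\beta^2}\sum_{k>K}\binom mk\beta^{2k}.
\end{align*}
The count $m$ is binomial with success probability at most $1/N$. For $t\ge1$, it follows that $E[\binom mkt^m]\le(nt/N)^ke^{n(t-1)/N}/k!$. With $t=e^{\beta^2}\le1+2\beta^2$, the expectation of the last display is at most $4e^{2\lambda}\sum_{k>K}(e\lambda)^k/k!\le C\lambda^{K+1}$.
\end{proof}

\subsection{Proofs}\label{proofs_sec}

\begin{proof}[Proof of Theorem \ref{coverage_thm}]
Condition on the first $n_1$ observations and all regressors, and suppose that $\bar V_w$ is not set to infinity. Let $\bar u_Q,\bar l_Q$ be the means of $u(X_i),l(X_i)$ over the retained observations in $Q$. Let $T'$ be the triple that takes these values at the points $\bar X_Q$. Almost surely, every element of a countable dense subset of $\Theta_0(P)$ satisfies $l(X_i)\le a+X_i'b\le u(X_i)$ for all $i$. Averaging within cubes and taking closures gives $\Theta_0(P)\subseteq\Theta_{T'}$.

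Let $T_t$ interpolate linearly between $\bar T$ at $t=0$ and $T'$ at $t=1$. The function $(\theta,t)\mapsto w(\theta)I(\theta\in\Theta_{T_t})$ is log-concave. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), so $\log V_w(T_t)$ is concave in $t$. The polyhedra $\Theta_{T_t}$ have the same constraint normals as the bounded polyhedron $\Theta_{\bar T}$, so they are uniformly bounded. Every function on a finite set is Lipschitz, so Lemma \ref{expansion_lem} applies. It shows that the right derivative of $V_w(T_t)$ at zero is $F$, the conditional mean of $\hat F$. Consequently
\begin{align*}
V_w(P)\le V_w(T')\le V_w(\bar T)\exp\{F/V_w(\bar T)\}.
\end{align*}

It remains to show that $F-\hat F>\hat c_n$ has conditional probability at most $\alpha$. This is trivial if $\hat m=0$. Otherwise, $\hat F-F=\sum_i(Z_i-EZ_i)$, where the $Z_i$ are independent and bounded by $\hat m$. Let $v=\sum_i\var(Z_i)$. We have $E\hat v\ge v$ and $\var(\hat v)\le2n\hat m^4$. By Chebyshev's inequality, $v\le\hat v+\hat m^2(2n/\delta_n)^{1/2}$ except with probability $\delta_n$.

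The Berry--Esseen inequality for independent summands holds with constant one (see Shevtsova, 2010). It bounds the error of the normal approximation by $v^{-3/2}\sum_iE|Z_i-EZ_i|^3\le2\hat m/\sqrt v$. If $\sqrt v\ge2\hat m/\delta_n$, the event $F-\hat F>z_{1-\alpha+2\delta_n}\sqrt v$ therefore has probability at most $\alpha-\delta_n$. If $\sqrt v<2\hat m/\delta_n$, Chebyshev's inequality shows that $F-\hat F>2\hat m\delta_n^{-3/2}$ has probability at most $\delta_n\le\alpha-\delta_n$. In both cases the total error probability is at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate_thm}]
Work on $\mathcal E_n$. For either procedure, let $\mathcal N_n=n_2^{-1}\sum_i(\hat g_i^He_i^H-\hat g_i^Le_i^L)$. By Lemma \ref{weight_lem}, this has conditional mean zero and conditional variance at most $C\|w\|_*^2/n$.

(i) Apply Lemma \ref{expansion_lem} with $T=\hat T$, $T'=T_0$ and $\varepsilon=Ch_n^{s-1}$. This gives
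\begin{align*}
\hat V_w-V_w(P)=\int(\tilde u-u)\,d\mu_{\hat T}^H-\int(\tilde l-l)\,d\mu_{\hat T}^L+O(\|w\|_*h_n^{2s-2}).
\end{align*}
The fits reproduce polynomials of degree $\bar s$, so their conditional bias is $O(r_n^s)$ by Lemma \ref{ls_lem}(ii). Thus
\begin{align}\label{est_eq}
\hat V_w-V_w(P)=\mathcal N_n+O\left(\|w\|_*(h_n^{2s-2}+r_n^s)\right),
\end{align}
which proves (i).

(ii) Here constants may also depend on $w$ and $\alpha$. Let $T''=(\{\bar X_Q\},u,l)$. Lemma \ref{geometry_lem}(ii) gives $V_w(T'')=V_w(P)+O(r_n^2)$. Taylor's theorem gives $\bar u_Q=u(\bar X_Q)+O(r_n^2)$, because the linear terms average to zero. Lemma \ref{expansion_lem}, applied to $\bar T$ and $T''$, then yields
\begin{align*}
V_w(P)=V_w(\bar T)+F+O(h_n^{2s-2}+r_n^2),\qquad F=O(h_n^s+r_n^2).
\end{align*}
In particular, $V_w(\bar T)\ge\eta/2$ for large $n$. Also $\hat F-F=\mathcal N_n$. Lemma \ref{weight_lem} gives $\hat m=O(1/n)$, so $\hat c_n=O(n^{-1/2})$. Expanding the exponential,
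\begin{align}\label{bound_eq}
\bar V_w-V_w(P)=\mathcal N_n+\hat c_n+O_P(h_n^{2s-2}+r_n^2+n^{-1}),
\end{align}
uniformly over the stated class.
\end{proof}

\begin{proof}[Proof of Theorem \ref{normal_thm}]
If $s>2+d/2$, the remainder in (\ref{est_eq}) is $o(n^{-1/2})$. If also $d\le3$, the remainder in (\ref{bound_eq}) is $o_P(n^{-1/2})$; here $\eta$ may be decreased so that $V_w(P)\ge\eta$. By Lemma \ref{weight_lem}, replacing the estimated weights in $\mathcal N_n$ by $g^H(X_i)$ and $g^L(X_i)$ changes it by a term with conditional mean zero and conditional variance $o_P(1/n)$. Since $n_1/n\to0$,
\begin{align*}
\sqrt n\,\mathcal N_n=n^{-1/2}\sum_{i=1}^n\psi_{w,i}+o_P(1).
\end{align*}
This proves (i). For (ii), the same lemma and the law of large numbers give $nv\to\sigma_w^2$ in probability. Paired observations share a cube, so their values of $Z_i$ have conditional means that differ by $O(r_n/n)$. Hence $\hat v$ has conditional mean $v+O(r_n^2/n)$ and conditional variance $O(n^{-3})$. It follows that $\sqrt n\,\hat c_n\to z_{1-\alpha}\sigma_w$ in probability, and (\ref{bound_eq}) completes the proof.
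\end{proof}

\begin{proof}[Proof of Theorem \ref{efficiency_thm}]
Let $e_i=(e_i^H,e_i^L)'$, with conditional covariance matrix $\Omega(X_i)$. For a pair of polynomials $\delta=(\delta^H,\delta^L)'$, define the bounded score $\ell_i=e_i'\Omega(X_i)^{-1}\delta(X_i)$ and the submodel $dP_\tau=(1+\tau\ell_i)dP$. For small $\tau$, this leaves the distribution of $X_i$ unchanged and shifts $(u,l)$ by $\tau\delta$, so it lies in the smooth model. Lemmas \ref{expansion_lem} and \ref{geometry_lem}(iv) give
\begin{align*}
V_w(P_\tau)=V_w(P)+\tau E_P(\psi_{w,i}\ell_i)+O(\tau^2).
\end{align*}
The scores form a linear space. Its closure in $L^2(P)$ contains $\psi_{w,i}$, because polynomials approximate $\Omega\cdot(g^H,-g^L)'$ in $L^2$. Thus $\psi_{w,i}$ is the efficient influence function (van der Vaart, 1998, Section 25.3).

Fix $t>0$, and choose $\tau>0$ and a score with $\tau E_P(\psi_{w,i}\ell_i)>t$. For large $n$, coverage implies that the event $V_n^*<V_w(P)+t/\sqrt n$ has probability at most $\alpha$ under $P_{\tau/\sqrt n}$. By local asymptotic normality and the Neyman--Pearson lemma, the limit superior of its probability under $P$ is at most $\Phi(\tau(E_P\ell_i^2)^{1/2}-z_{1-\alpha})$. Now let $\ell_i\to\psi_{w,i}$ in $L^2(P)$ and $\tau\to t/\sigma_w^2$.
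\end{proof}

\begin{proof}[Proof of Theorem \ref{app_thm}]
Part (i) follows from Theorem \ref{normal_thm}(i), the delta method, and linearity of $\psi_{w,i}$ in $w$. For (ii), the functions $\cos(t'\theta)$ and $\sin(t'\theta)$ have $\|\cdot\|_*\le1+\|t\|$. Integrating the bound in Theorem \ref{rate_thm}(i) over $t$ shows that $\hat\varphi$ is within $O_P(\rho_n)$ of $\varphi_{\Theta_0(P)}$. Polytopes with rational vertices approximate $\Theta_0(P)$ in $d_0$, so the triangle inequality gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{region_thm}]
Constants here may depend on $P$ and $\alpha$. There is a set of slopes of positive volume on which $G\ge c$. By (\ref{delta_eq}) and Markov's inequality, $\Delta_\varepsilon(b)\le C\varepsilon^2$ on at least half of this set. For such $b$, (\ref{slack_eq}) shows that $\{x\mid\zeta_b(x)<\varepsilon^2\}$ lies in a ball of radius $C\varepsilon$.

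Let $P'$ have density $1+\varepsilon^2e_i^H/\var_P(W_i^H|X_i)$ relative to $P$ when $X_i$ is in this ball, and density one otherwise. On the ball, this raises $u$ by $\varepsilon^2$ and changes $l$ by $O(\varepsilon^2)$. For small $\varepsilon$ and $0<t\le\varepsilon^2$, the point $\theta=(U(b)+t,b)$ therefore lies in $\Theta_0(P')\setminus\Theta_0(P)$.

The chi-squared divergence of $P'$ from $P$ is at most $C\varepsilon^{4+d}$. Take $\varepsilon$ to be a small multiple of $n^{-1/(4+d)}$, so that the total variation distance between the sample distributions is at most $(1-\alpha)/2$. Then $P(\theta\in\mathcal C_n)\ge(1-\alpha)/2$. Integrating over $t$ and $b$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower_thm}]
Suppose that two priors on $\PP$ generate sample distributions whose total variation distance tends to zero. Suppose also that, with probability tending to one, $V_1\le v_n$ under one prior and $V_1\ge v_n+\omega_n$ under the other. If both priors are supported on $\PP_s$, any estimator errs by at least $\omega_n/2$ with probability at least $1/2-o(1)$ at some $P\in\PP_s$. If the prior with the smaller volume is supported on $\PP_s$, any valid upper bound exceeds $V_1(P)$ by at least $\omega_n$ with probability at least $1-\alpha-o(1)$ at some $P\in\PP_s$. I construct such priors for each term in (\ref{exponents}). Let $\epsilon'>0$ be small relative to $\epsilon$.

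\emph{Common setup.}
Write $y=x-(1/2,\ldots,1/2)'$. For a small constant $A>0$, let $u_*(x)=A+\|y\|^2/d$. Let $\chi$ be smooth and convex, with $\chi=0$ on $[-1/4,1/4]$ and $\chi(\pm1/2)=1/4$. For $0<h<1$, let
\begin{align*}
u_{*,h}(x)=A+\frac1d\Big[\chi(y_1)+h^{s-2}y_1^2+\sum_{k\ge2}y_k^2\Big].
\end{align*}
In every construction, $W_i^L=-u_*(X_i)$ and $W_i^H$ is Bernoulli with conditional mean $u$, where $u$ is uniformly within $o(1)$ of $u_*$ or $u_{*,h}$. Unless stated otherwise, $X_i$ is uniform.

When $X_i$ has full support, Assumption \ref{interior_assump} holds for small $\eta$. Indeed, $u\ge A/2$ and $l\le-A$, so the identified set contains a fixed neighborhood of zero. If an affine function $a_0+y'b$ lies between $l$ and $u$, then $|a_0|\le2A$. The lower inequality at $y=-\sqrt A\,b/\|b\|$ then gives $\|b\|\le4\sqrt A$. For small $A$, the function is thus bounded by $1/(8d)$ on $\X$, whereas $u$ and $-l$ are at least $1/(4d)$ on the boundary.

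Place $N\asymp h^{-d}$ disjoint cubes of side $8h$, with centers $x_j$, in the central region $\max_k|y_k|\le A/8$. The events $E_j$ of Lemma \ref{mixture_lem} will be that $X_i$ falls in these cubes. In every construction $G(b)\ge3A/2-\sum_k|b_k|$. Hence $G\ge A$ at every gradient of $u_*$ or $u_{*,h}$ taken in the central region.

Let $\Psi$ be smooth, with values in $[0,1]$, equal to one on the ball of radius $1/2$, and zero outside the unit ball. Put $\Psi_j(x)=\Psi((x-x_j)/h)$ and $\tilde\Psi_j(x)=\Psi(2(x-x_j)/h)$. Let $O_j$ be the open ball of radius $h$ around $x_j$, and let $O_j'=O_j+2h\iota_1$. Under $\pi_1$, the number of $j$ with $\xi_j=1$ is at least $cN$ with probability tending to one. The constants $c$ below may depend on $K$, but $\eta$ does not.

\emph{The term $1/2$.}
Compare $u=u_*$ with $u=u_*+n^{-1/2-\epsilon'}$. Both distributions are in $\PP_s$, and the total variation distance between the samples tends to zero. The volumes differ by at least $cn^{-1/2-\epsilon'}$.

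\emph{The term $(2s-2)/(2s+d)$.}
Let $h=n^{-(1+\epsilon')/(2s+d)}$ and
\begin{align*}
u_\xi=u_{*,h}+8h^s\sum_j(\Psi_j-2\xi_j\tilde\Psi_j).
\end{align*}
The Holder norms are bounded, so these distributions are in $\PP_s$. They have the form required in Lemma \ref{mixture_lem} with $\beta=O(h^s)$, which gives $\lambda=O(n^{-\epsilon'})$. For large $K$, the distance between the mixtures tends to zero.

Suppose that $|\xi_j|\le1/8$ and $\|x-x_j\|\le h/2$. Then $u_\xi(x)\ge u_{*,h}(x)+6h^s$, while the average of $u_\xi$ at $x\pm2h\iota_1$ is $u_{*,h}(x)+4h^s/d$. Such an $x$ does not minimize $u_\xi(x)-x'b$ for any $b$. Outside these balls, $u_\xi$ does not depend on $\xi$. Writing $U_\xi$ for the minimum, we therefore have $U_\xi=U_0$ under $\pi_0$ and $U_\xi\le U_0$ under $\pi_1$.

Now suppose that $\xi_j=1$ and $\|x-x_j\|\le h/4$, and let $b=\nabla u_{*,h}(x)$. Since $u_{*,h}$ is convex and $u_0\ge u_{*,h}$,
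\begin{align*}
U_\xi(b)\le u_{*,h}(x)-8h^s-x'b\le U_0(b)-8h^s .
\end{align*}
The map $\nabla u_{*,h}$ is injective, with Jacobian $(2/d)^dh^{s-2}$ in the central region. Each such $j$ thus lowers the volume by at least $ch^s\cdot h^{s-2}h^d$, on disjoint sets of slopes. This gives $\omega_n=ch^{2s-2}$.

\emph{The term $2/d$, for part (ii).}
Let $h=n^{-(1+\epsilon')/d}$ and $u=u_*$, and give $X_i$ the density
\begin{align*}
f_\xi(x)=1+\sum_j\xi_j[I(x\in O_j')-I(x\in O_j)].
\end{align*}
Lemma \ref{mixture_lem} applies with $\beta=1$ and $\lambda=O(n^{-\epsilon'})$. Under $\pi_0$, the distributions are in $\PP_s$ and share one identified set. If $\xi_j=1$, the ball $O_j$ has probability zero and imposes no restriction. For $b=\nabla u_*(x)$ with $\|x-x_j\|\le h/2$, this raises the largest admissible intercept by at least $h^2/(4d)$. These slopes have volume $ch^d$ and are disjoint across $j$. Removing restrictions cannot shrink the set elsewhere, so the volume is larger under $\pi_1$ by $\omega_n=ch^2$.

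\emph{The term $s/d$, for part (i).}
Keep $h=n^{-(1+\epsilon')/d}$, and let $\gamma=h^s/\log n$. Give $X_i$ the density $f_{\xi/2}$, and let
\begin{align*}
u_\xi=u_*+\gamma\sum_j\frac{\Psi_j}{1-\xi_j/2}.
\end{align*}
These distributions are in $\PP_s$. On $O_j$, the joint densities of $(X_i,W_i^H)$ at the outcomes one and zero are $(1-\xi_j/2)u_*+\gamma\Psi_j$ and $(1-\xi_j/2)(1-u_*)-\gamma\Psi_j$. Both are affine in $\xi_j$. For large $n$, Lemma \ref{mixture_lem} again applies with $\beta=1$ and $\lambda=O(n^{-\epsilon'})$.

At $u=u_*$, the measure $\mu^H$ has constant density $(2/d)^d$ in the central region. By Lemma \ref{expansion_lem}, the volume exceeds its value at $u=u_*$ by
\begin{align*}
(2/d)^d\Big(\int\Psi\Big)\gamma h^d\sum_j(1-\xi_j/2)^{-1}+O(\gamma^2/h^2).
\end{align*}
The remainder is $o(\gamma)$ because $s\ge2$. Lemma \ref{mixture_lem}(i) and the law of large numbers give $\omega_n=c\gamma$.

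For $\epsilon'$ small enough, the first, second and fourth constructions prove (i), and the first three prove (ii).
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. and X. Shi (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81, 609--666.

Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. \emph{Journal of Econometrics} 181, 92--116. Section and assumption numbers refer to arXiv:1112.1023 (2011).

Armstrong, T. B. (2018). On the choice of test statistic for conditional moment inequalities. \emph{Journal of Econometrics} 203, 241--255.

Armstrong, T. B. and H. P. Chan (2016). Multiscale adaptive inference on conditional moment inequalities. \emph{Journal of Econometrics} 194, 24--43.

Beresteanu, A. and F. Molinari (2008). Asymptotic properties for a class of partially identified models. \emph{Econometrica} 76, 763--814.

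Carlier, G., A. Delalande and Q. M\'erigot (2024). Quantitative stability of the pushforward operation by an optimal transport map. \emph{Foundations of Computational Mathematics}.

Chandrasekhar, A., V. Chernozhukov, F. Molinari and P. Schrimpf (2012). Inference for best linear approximations to set identified functions. arXiv:1212.5627.

Chernozhukov, V., S. Lee and A. M. Rosen (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81, 667--737.

Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. \emph{Econometric Theory} 34, 186--227.

Guti\'errez, C. E. (2001). \emph{The Monge--Amp\`ere Equation}. Birkh\"auser.

Hirano, K. and J. R. Porter (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.

Ji, W., L. Lei and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

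Kaido, H. and A. Santos (2014). Asymptotically efficient estimation of models defined by convex moment inequalities. \emph{Econometrica} 82, 387--413.

Kalai, A. and S. Vempala (2005). Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences} 71, 291--307.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.

Luedtke, A. R. and M. J. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics} 44, 713--742.

Manski, C. F. and E. Tamer (2002). Inference on regressions with interval data on a regressor or outcome. \emph{Econometrica} 70, 519--546.

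Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34, 335--343.

Romano, J. P. and M. Wolf (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Annals of Statistics} 28, 756--778.

Semenova, V. (2023). Aggregated intersection bounds and aggregated minimax values. arXiv:2303.00982.

Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.

Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. \emph{Doklady Mathematics} 82, 862--864.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10, 1040--1053.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 857--883.

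\endgroup
\end{document}
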